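# The Number of Dirichlet Priors Needed to Improve on the 1/3-Mixture over Large Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

When the alphabet size $m$ is well above the sample size $n$, the prior $\mathrm{Dir}(1/3,\ldots,1/3)$ has the least worst-case regret among symmetric Dirichlet priors (Jääsaari et al., 2018). Its regret still exceeds that of the normalized maximum likelihood (NML) distribution. We ask how much of this excess can be removed by mixing $K$ Dirichlet priors, which may be asymmetric and tuned to $n$ and $m$. If $n=o(m)$, $\log m=o(n)$ and $(\log K)/n\to R$, we prove that the least possible excess is $(\gamma(R)+o(1))\,n^3/(6m^2)$, where $\gamma$ is given by a minimization over two-point distributions. In this regime, subexponentially many components leave the leading term unchanged. Even $1.16^n$ components cannot remove it, while $1.172^n$ can. For all $n\ge2$ and $m\ge(5n+3)/2$ we also show that $K$ components save at most $\log K$ nats, and that no hyperprior on symmetric Dirichlet priors saves anything.

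**Keywords:** minimax regret, normalized maximum likelihood, Dirichlet mixture prior, large alphabet, lower bound, soft covering

## 1. Introduction

Suppose that the symbols of a sequence $x^n\in\{1,\ldots,m\}^n$ are predicted one at a time under log loss. A strategy is then a distribution $q$ on sequences, and its total loss $-\log q(x^n)$ is also the length of the corresponding code. All logarithms are natural. If symbol $j$ occurs $n_j$ times, the regret against the best memoryless source is

$$\operatorname{regret}(q,x^n)=\log\frac{\prod_j(n_j/n)^{n_j}}{q(x^n)},$$

where $0^0=1$. The worst-case regret is minimized by the NML distribution $P(x^n)=\prod_j(n_j/n)^{n_j}/C_n^m$, whose regret is $\log C_n^m$ on every sequence (Shtarkov, 1987). We measure other strategies by their *excess*

$$\Delta(q)=\max_{x^n}\operatorname{regret}(q,x^n)-\log C_n^m=\max_{x^n}\log\frac{P(x^n)}{q(x^n)}.$$

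Dirichlet priors are the usual substitute for NML because their predictions have a closed form. For a fixed alphabet, the prior $\mathrm{Dir}(1/2,\ldots,1/2)$ of Krichevsky and Trofimov (1981) has bounded excess. The excess tends to zero if mass is added near the faces of the simplex (Xie and Barron, 2000) or the hyperparameter is tuned to $n$ (Watanabe and Roos, 2015).

For large alphabets, Szpankowski and Weinberger (2012) gave expansions of $\log C_n^m$. Jääsaari et al. (2018) proved that the best symmetric hyperparameter is exactly $1/3$ when $m>\frac52n+\frac4{n-2}+\frac32$. They showed that the regret of this *1/3-mixture* agrees with that of NML up to $O(n^3/m^2)$ when $n=o(m)$, and asked for tight bounds on the gap between mixtures and NML. Other approaches leave the Dirichlet family. They include signed priors (Barron et al., 2014), tilted distributions on the counts (Yang and Barron, 2017) and interpolations between Bayes mixtures and NML (Bondaschi and Gastpar, 2022).

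The standard way to enrich a Dirichlet prior while keeping conjugacy is to mix several of them. Such mixtures approximate every prior (Dalal and Hall, 1983), and they include the Dirichlet mixture priors of protein modeling (Sjölander et al., 1996), hyperpriors on the symmetric hyperparameter (Nemenman et al., 2002) and mixtures over sub-alphabets (Friedman and Singer, 1999). We know of no earlier bound on how many components are needed to approach NML on a growing alphabet.

Here we determine that number at the leading order of the excess. Let $\Delta_K$ be the least excess attainable with $K$ Dirichlet components. Theorem 6 states that if $n=o(m)$, $\log m=o(n)$ and $(\log K)/n\to R$, then

$$\Delta_K=(\gamma(R)+o(1))\frac{n^3}{6m^2}.$$

The 1/3-mixture attains $\gamma(0)=1$. The function $\gamma$ decreases with initial slope $-6$ and reaches zero at a rate between $0.15$ and $0.158$ (Theorem 9). In this regime, therefore, the excess diverges whenever $n/m^{2/3}\to\infty$, even with $1.16^n$ components.

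Section 2 proves the lower bound and the matching construction. Section 3 gives finite-sample bounds, which also cover $m$ proportional to $n$, and estimates $\gamma$. Section 4 discusses the scope of the results.

## 2. Main result

For a Dirichlet prior with parameter $\alpha\in(0,\infty)^m$, put $\beta=m/\sum_j\alpha_j$ and $u_j=\beta\alpha_j$, so that the $u_j$ have average one. Its Bayes mixture is

$$p_\alpha(x^n)=\frac{\prod_jf_{n_j}(u_j)}{f_n(m)},\qquad f_k(u)=u(u+\beta)\cdots(u+(k-1)\beta). \tag{1}$$

After $t$ symbols with counts $n_j$, it predicts $j$ with probability $(u_j+\beta n_j)/(m+\beta t)$. The 1/3-mixture, denoted by $p$, has $u_j=1$ and $\beta=3$.

A *$K$-component mixture* is a convex combination $q=\sum_{i=1}^K\pi_ip_{\alpha^{(i)}}$, and $\Delta_K$ is the infimum of $\Delta(q)$ over these. All weights and parameters may depend on $n$ and $m$. Point masses and Dirichlet priors on faces of the simplex are limits of Dirichlet priors, so allowing them as components would not change $\Delta_K$.

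For a sequence of weights $a=(a_k)_{k\ge0}$, write $Z(a)=\sum_{x^n}\prod_ja_{n_j}$. With $h_k=k^k$ and $b_k=\prod_{i<k}(1+3i)$,

$$P(x^n)=\frac{\prod_jh_{n_j}}{Z(h)},\qquad p(x^n)=\frac{\prod_jb_{n_j}}{Z(b)}.$$

The weights begin $h=(1,1,4,27,\ldots)$ and $b=(1,1,4,28,\ldots)$, and $b_k\ge h_k$ for all $k$ (Jääsaari et al., 2018, Lemma 1). Let $G$ be the set of sequences in which no symbol occurs more than twice. For $m\ge n$ it follows that

$$\Delta(p)=\log\frac{Z(b)}{Z(h)}=\log\frac{P(x^n)}{p(x^n)}\quad\text{for every }x^n\in G. \tag{2}$$

To improve on $p$, we must move the weight 28 towards 27 while keeping the weight 4. Suppose that the $u_j$ in the numerator of (1) are independent copies of a random variable $U$. On average, a count $k$ then has weight $\mathbb Ef_k(U)$. Call $U$ *admissible* if $U\ge0$, $\mathbb EU=1$, $\mathbb EU^3<\infty$ and its variance $v$ is at most 3. With $\beta=3-v$ and $\tau=\mathbb E(U-1)^3$, direct expansion gives

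$$\mathbb Ef_2(U)=4,\qquad \mathbb Ef_3(U)=27+F(U),\qquad F(U):=1-3v-v^2+\tau. \tag{3}$$

For example, $F(U)=0$ if $U$ equals $5/4$ with probability $4/5$ and is zero otherwise. We will see that reproducing the average over the $u_j$ takes about $e^{nI(U)}$ components, where $I(U)=\mathbb E\,U\log U$. This leads us to define

$$\gamma(R)=\inf\{\max(F(U),0):U\text{ admissible},\ I(U)\le R\}.$$

Only $U=1$ has $I(U)=0$. Hence $\gamma(0)=1$, and $\gamma(R)\le1$ for all $R$.

In the rest of this section, limits are taken along a sequence of triples $(n,m,K)$ with

$$n/m\to0,\qquad \log m=o(n),\qquad (\log K)/n\to R\in[0,\infty). \tag{4}$$

We abbreviate

$$\rho=\frac nm,\qquad\lambda=\frac{n^2}{2m},\qquad\varepsilon=\frac{n^3}{6m^2}.$$

Note that $\varepsilon=o(\lambda)$, $\lambda=o(n)$ and $m^{-3}=o(\varepsilon)$. Positive constants $c,C$ may depend on fixed auxiliary parameters, but not on $n,m,K$. We write $J$ for the number of *repeats* in $x^n$, that is, $n$ minus the number of distinct symbols. On $G$ this is the number of symbols that occur twice.

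The proof has two directions. From a mixture with small excess we select a single component (Lemma 3), whose parameters yield an admissible $U$ (Lemma 4). Conversely, a suitable $U$ yields a mixture by random sampling (Lemma 5). Two preliminary facts are needed first.

**Lemma 1** *Let $a_k\ge a'_k\ge0$ be fixed sequences that both begin $1,1,4$, and suppose that $a_k\le C^kk!$. Under (4),*

$$\log\frac{Z(a)}{Z(a')}\le(a_3-a'_3+o(1))\varepsilon.$$

**Proof** Group the sequences by the partition $\Pi$ that they induce on the $n$ positions. Then

$$Z(a)=\sum_\Pi m(m-1)\cdots(m-|\Pi|+1)\prod_{B\in\Pi}a_{|B|}.$$

Write $a=a'+d$, expand the product, and fix the family $\mathcal F$ of blocks that take the factor $d$. Breaking these blocks into singletons is an injective map on the partitions containing $\mathcal F$. It multiplies the falling factorial by at least $\prod_{B\in\mathcal F}(m-n)^{|B|-1}$. The terms belonging to $\mathcal F$ therefore sum to at most

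$$Z(a')\prod_{B\in\mathcal F}d_{|B|}(m-n)^{1-|B|}.$$

Summing over all families of subsets and using $1+y\le e^y$, we get

$$\log\frac{Z(a)}{Z(a')}\le\sum_{k=3}^n\binom nk\frac{d_k}{(m-n)^{k-1}}=(d_3+o(1))\varepsilon+O(n^4/m^3).$$

The last term is $o(\varepsilon)$. ■

Comparing $b$, $h$ and $(1,1,4,0,0,\ldots)$ in pairs gives

$$\Delta(p)\le(1+o(1))\varepsilon,\qquad P(G)\ge e^{-(27+o(1))\varepsilon},\qquad p(G)\ge e^{-(28+o(1))\varepsilon}. \tag{5}$$

The next lemma uses the classical extremal property of Gauss quadrature (Karlin and Studden, 1966).

**Lemma 2** *The infimum defining $\gamma(R)$ may be restricted to variables with at most two values. If $\gamma(R)<g\le1$, there is a bounded, strictly positive, admissible $U$ with $v<3$, $I(U)<R$ and $0<F(U)<g$.*

**Proof** Let $U$ be admissible and nonconstant. Choose $y,z>0$ with $yz=v$ and $y-z=\tau/v$. The variable $U^*$ of mean one with values $u_+=1+y$ and $u_-=1-z$ has the same first three moments as $U$. In particular, $\mathbb E(U-u_-)(U-u_+)^2=0$. If $u_-\le0$, this forces $U$ to have the law of $U^*$.

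Otherwise, let $Q$ be the cubic that matches $u\log u$ and its derivative at $u_-$ and $u_+$. The fourth derivative of $u\log u$ is positive, so the Hermite remainder formula gives $Q(u)\le u\log u$ on $[0,\infty)$. Thus $I(U)\ge\mathbb EQ(U)=\mathbb EQ(U^*)=I(U^*)$, while $F(U^*)=F(U)$. This proves the first claim.

For the second, note that $R>0$, and take a two-valued admissible $U$ with $I(U)\le R$ and $F(U)<g$. For $0<t<1$, the variable $U_t=t+(1-t)U$ is strictly positive and has variance below 3. Convexity gives $I(U_t)\le(1-t)R$. Since $F(U_t)$ is continuous and equals 1 at $t=1$, some $t\in(0,1)$ has $0<F(U_t)<g$. ■

We turn to the lower bound. It is convenient to distinguish the *dense case*, in which $n\ge m^{0.55}$ along the whole sequence, from the *sparse case*, in which $n<m^{0.55}$ along the whole sequence.

We will repeatedly use a standard coupling. If successive indicators have conditional probabilities bounded above (or below) by given numbers, their sum obeys the upper (or lower) tail Chernoff bound for independent indicators with those probabilities.

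**Lemma 3** *Assume (4), in either the dense or the sparse case. Let $q$ be $K$-component mixtures with $\Delta(q)\le(g+o(1))\varepsilon$ for a constant $g\ge0$. For large $n$, the mixture $q$ has a component $p_\alpha$ with $\beta\le5$ such that*

*(a) $p_\alpha(G)\ge e^{-(27+g+o(1))\varepsilon}$;*

*(b) $p_\alpha\big(J\le n\sqrt\rho,\ \prod_{j:n_j>0}u_j\le Km^3\big)\ge e^{-o(n)}$;*

*(c) in the dense case, $p_\alpha\big(G\cap\{J\ge(4-o(1))\lambda\}\big)\ge e^{-o(\lambda)}$, and in the sparse case, $p_\alpha(x_1=x_2)\ge(4-o(1))/m$.*

**Proof** Let $T$ be the set of sequences for which $\prod_{j:n_j>0}u_j>Km^3$ holds for at least one component. Under $P$, given the partition of the positions, the symbols that occur form a uniformly random subset of a given size. By Maclaurin's inequality, the product has conditional mean at most one for each component. Markov's inequality and a union bound give

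$$P(T\mid\text{partition})\le m^{-3}. \tag{6}$$

Under $p$, if the first $t$ symbols contain $J_t$ repeats, the next symbol is a repeat with probability

$$\frac{4t-J_t}{m+3t}. \tag{7}$$

Under any component with $\beta>5$, the corresponding probability is at least $5t/(m+5t)$.

*Dense case.* The probabilities (7) are at most $4t/m$, and these bounds sum to at most $4\lambda$. As long as $J_t\le4\lambda$, they are at least $\max(4t-4\lambda,0)/(m+3n)$, and these bounds sum to $(4-o(1))\lambda$. For each fixed $\delta>0$, Chernoff's bounds give $p(|J-4\lambda|>\delta\lambda)\le e^{-c\lambda}$ for large $n$.

In the dense case $\varepsilon+\log m=o(\lambda)$. By (5), we can therefore choose $\delta_n\to0$ so slowly that

$$p(|J-4\lambda|>\delta_n\lambda)\le m^{-3}p(G).$$

Put $B=(G\cap\{|J-4\lambda|\le\delta_n\lambda\})\setminus T$. By (2), $P$ and $p$ agree conditionally on $G$. Together with (6), this gives $P(B)\ge(1-2m^{-3})P(G)$. Hence

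$$q(B)\ge e^{-\Delta(q)}P(B)\ge e^{-(27+g+o(1))\varepsilon}.$$

Some component gives $B$ at least this probability, and (a), (b) and (c) follow for it. If it had $\beta>5$, Chernoff's bound would give $p_\alpha(J\le4.5\lambda)\le e^{-c\lambda}$. This contradicts the lower bound on $p_\alpha(B)$.

*Sparse case.* Now $\varepsilon\to0$. The inequality $q\ge e^{-\Delta(q)}P$ implies that $|q(A)-P(A)|\le\Delta(q)$ for every event $A$, and the same holds for $p$. Thus $q$, $P$ and $p$ agree on every event up to $O(\varepsilon)$.

Put $\ell=\min(\lfloor n/2\rfloor,\lfloor m^{0.45}\rfloor)$ and $\kappa=2\ell^2/m$. Then $\kappa\to0$ and $\varepsilon/\kappa^2=n^3/(24\ell^4)\to0$. Let $A_1$ be the event that two of $x_1,\ldots,x_\ell$ coincide, and let $A_2$ be the same event for $x_{\ell+1},\ldots,x_{2\ell}$. By (7), $p(A_1)=(1+o(1))\kappa$. A union bound and (1) give

$$p(A_1\cap A_2)\le\binom\ell2^2\frac{16(m-1)+280}{(m+3)(m+6)(m+9)}=(1+o(1))\kappa^2.$$

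Given the source $\theta$, the events $A_1$ and $A_2$ are independent with a common probability $\kappa(\theta)$. Applying Jensen's inequality within each component, we obtain

$$\sum_i\pi_i\big(p_{\alpha^{(i)}}(A_1)-\kappa\big)^2\le\mathbb E(\kappa(\theta)-\kappa)^2=q(A_1\cap A_2)-2\kappa q(A_1)+\kappa^2=o(\kappa^2).$$

After discarding components of total weight $o(1)$, all the others satisfy $p_\alpha(A_1)=(1+o(1))\kappa$, uniformly. They satisfy (c) because $p_\alpha(A_1)\le\binom\ell2p_\alpha(x_1=x_2)$. They have $\beta\le5$ because otherwise $p_\alpha(A_1)\ge(5/4-o(1))\kappa$.

Next, Markov's inequality gives $p(J>n\sqrt\rho)\le4\lambda/(n\sqrt\rho)\to0$. With (6), this shows that $\{J\le n\sqrt\rho\}\setminus T$ has $q$-probability tending to one. After discarding further weight $o(1)$, every remaining component gives this event probability at least $1/2$, and so satisfies (b).

Finally, $q(G^c)\le P(G^c)+\Delta(q)\le(27+g+o(1))\varepsilon$. The remaining components have total weight $1-o(1)$, so one of them has $p_\alpha(G^c)\le(27+g+o(1))\varepsilon$. Since $\varepsilon\to0$, this is (a). ■

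The parameters of the selected component could still be very uneven. We control them through a Poisson embedding, a standard device for urn problems (see Holst, 1986).

**Lemma 4** *Under the assumptions of Lemma 3, $\gamma(R)\le g$.*

**Proof** Take the components from Lemma 3, and write $\langle\phi(u)\rangle=m^{-1}\sum_j\phi(u_j)$. Since $\langle u\rangle=1$ and $\beta\le5$, we may pass to a subsequence along which $\beta\to\beta_0$ and the empirical law of the $u_j$ converges weakly to that of some $U\ge0$ with $\mathbb EU\le1$.

*The rate.* Fix $s\in(0,1)$. On the event in (b),

$$1\le(Km^3)^s\prod_{j:n_j>0}u_j^{-s}.$$

There are $e^{o(n)}$ choices for the set of at most $n\sqrt\rho$ positions holding repeats. Fix one, and sum $p_\alpha(x^n)\prod_{j:n_j>0}u_j^{-s}$ over the symbols, from the last position to the first. A repeat contributes a factor of at most one. A first occurrence contributes at most $\langle u^{1-s}\rangle$, which is itself at most one. Hence (b) implies

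$$e^{-o(n)}\le(Km^3)^s\langle u^{1-s}\rangle^{\,n-n\sqrt\rho}.$$

The function $u^{1-s}$ is uniformly integrable under the empirical laws, so $\mathbb EU^{1-s}\ge e^{-sR}$. Letting $s\downarrow0$ gives $\mathbb EU=1$. Moreover, $(U-U^{1-s})/s$ increases to $U\log U$, and monotone convergence gives $I(U)\le R$.

*The third moment.* Let $\Lambda_j$ be independent gamma variables with shapes $\alpha_j$ and scale $\beta$. Given these, let symbol $j$ arrive according to a Poisson process of rate $\Lambda_j$, independently for different $j$. The first $n$ arrivals have law $p_\alpha$. The counts $N_j(t)$ at time $t$ are independent, with

$$\Pr(N_j(t)=k)=\frac{f_k(u_j)t^k}{k!}(1+\beta t)^{-k-u_j/\beta},\qquad \mathbb E\binom{N_j(t)}2=\frac{f_2(u_j)t^2}2.$$

Fix $\delta\in(0,1/2)$ and put $t_\pm=(1\pm\delta)\rho$. The total count has generating function $(1+\beta t(1-z))^{-m/\beta}$. For $t=t_\pm$ and fixed $z>0$, this is $\exp((1+o(1))mt(z-1))$. By Chernoff's bound, the $n$th arrival lies between $t_-$ and $t_+$ except with probability $e^{-cn}$.

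Put $S=\sum_j\Pr(N_j(t_-)\ge3)$. Independence gives $p_\alpha(G)\le e^{-S}+e^{-cn}$. Since $\varepsilon+\log m=o(n)$, property (a) yields

$$S\le(27+g+o(1))\varepsilon. \tag{8}$$

On the other hand,

$$\Pr(N_j(t_-)\ge3)\ge\frac{f_3(u_j)t_-^3}6\,e^{-(u_j+3\beta)t_-}. \tag{9}$$

We have $mt_-^3/6=(1-\delta)^3\varepsilon$. Apply Fatou's lemma for weak convergence to (8) and (9), and then let $\delta\downarrow0$. This gives

$$\mathbb E\,U(U+\beta_0)(U+2\beta_0)\le27+g. \tag{10}$$

*The second moment.* Put $\tilde u_j=\min(u_j,1/\rho)$. For fixed $\beta$, the left side of (9) is increasing in $u_j$, so it is at least $c\rho^3\tilde u_j^3$. By (8), $\langle\tilde u^3\rangle=O(1)$. Consequently $\langle\tilde u^2\rangle\to\mathbb EU^2$, and only $O(\varepsilon)$ symbols have $u_j>1/\rho$.

In the sparse case there are eventually no such symbols. Then (c) and the identity $p_\alpha(x_1=x_2)=(\langle u^2\rangle+\beta)/(m+\beta)$ give

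$$\mathbb EU^2+\beta_0\ge4. \tag{11}$$

In the dense case, let $W$ be the number of symbols with $N_j(t_+)\ge2$. It is a sum of independent indicators, and

$$\mathbb EW\le\frac{mt_+^2}2(\langle\tilde u^2\rangle+\beta)+O(\varepsilon)=(1+\delta)^2(\mathbb EU^2+\beta_0+o(1))\lambda.$$

If the first $n$ arrivals form a sequence in $G$ and occur by time $t_+$, then $J\le W$. Thus (c) gives $\Pr(W\ge(4-o(1))\lambda)\ge e^{-o(\lambda)}$. Chernoff's bound forces $(1+\delta)^2(\mathbb EU^2+\beta_0)\ge4$, and (11) follows again.

*Conclusion.* If $U$ has variance $v\le3$, then (11) says that $\beta_0\ge3-v$. Lowering $\beta_0$ to $3-v$ preserves (10), so $F(U)\le g$ by (3).

If $v>3$, lower $\beta_0$ to zero and replace $U$ by $t+(1-t)U$, with $t$ chosen to make the variance 3. By convexity this increases neither $\mathbb EU^3$ nor $I(U)$. In both cases we obtain an admissible variable with $I\le R$ and $F\le g$. ■

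The construction is a pointwise form of the soft covering argument of Wyner (1975) and Han and Verdú (1993). Two additions are needed to handle every sequence. A rare exponential tail supplies the weights of counts above three, and one extra component covers the sequences with many repeats.

**Lemma 5** *Assume (4). Let $U$ be bounded, strictly positive and admissible, with $v<3$, $I(U)<R$ and $F(U)>0$. Then $\Delta_K\le(F(U)+o(1))\varepsilon$.*

**Proof** Let $H$ be large and put $\eta=(e/H)^4$. With probability $1-\eta$, let $V=U(1-\eta H)/(1-\eta)$. With probability $\eta$, let $V$ be exponential with mean $H$. Then $\mathbb EV=1$. As $H\to\infty$, we have $\eta H^3\to0$, so the first three moments of $V$ converge to those of $U$ and $I(V)\to I(U)$. It therefore suffices to prove the bound with $F(V)$ in place of $F(U)$, for each sufficiently large fixed $H$.

Put $\beta=3-\operatorname{Var}V>0$ and $a_k=\mathbb Ef_k(V)$. This sequence begins $1,1,4,27+F(V)$, and for $k\ge4$,

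$$a_k\ge\eta H^kk!\ge\eta(H/e)^kk^k\ge k^k.$$

So $a_k\ge h_k$ for all $k$. Also $f_k(V)\le(V+3k)^k$, which gives $\mathbb Ef_k(V)^2\le C^kk^{2k}$. In particular, Lemma 1 applies:

$$\log\frac{Z(a)}{Z(h)}\le(F(V)+o(1))\varepsilon. \tag{12}$$

Draw independent copies $V_{ij}$ of $V$ for $1\le i<K$ and $1\le j\le m$, and define

$$\Phi_i(x^n)=\prod_jf_{n_j}(V_{ij}),\qquad Z_i=\sum_{x^n}\Phi_i(x^n).$$

Then $\Phi_i/Z_i$ is the Bayes mixture with $\alpha_j=V_{ij}/\beta$. Hence $q'=\sum_i\Phi_i/\sum_iZ_i$ is a mixture with $K-1$ components.

Call $x^n$ *regular* if

$$J\le J_0:=\frac{4\lambda+3\log m}{\log(5/4)}.$$

By (4), $J_0=o(n)$. Fix a regular sequence and put $Y_i=\Phi_i(x^n)/\prod_ja_{n_j}$, so that $\mathbb EY_i=1$. Choose constants $I(V)<R_1<R_2<R$. The derivative of $\log\mathbb EV^{1+s}$ at zero is $I(V)$, so $\mathbb EV^{1+s}\le e^{sR_1}$ for some $s\in(0,1)$.

A symbol with count $k\ge2$ contributes a factor of at most $\mathbb E(f_k(V)/a_k)^2\le C^k$ to $\mathbb EY_i^{1+s}$. Such symbols occupy at most $2J_0$ positions. Therefore $\mathbb EY_i^{1+s}\le e^{sR_1n+o(n)}$. With $M=e^{R_2n}$, for large $n$ and uniformly over regular sequences,

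$$\mathbb E\min(Y_i,M)\ge1-M^{-s}\,\mathbb EY_i^{1+s}\ge1-m^{-3}.$$

Chernoff's bound for the truncated variables now gives

$$\Pr\Big(\frac1{K-1}\sum_iY_i<1-2m^{-3}\Big)\le\exp\Big(-\frac{K-1}{2Mm^6}\Big)\le\exp(-e^{cn}).$$

A union bound over at most $m^n$ sequences leaves a failure probability of $o(m^{-3})$.

Since $\mathbb EZ_i=Z(a)$, Markov's inequality shows that the average of the $Z_i$ is at most $(1+m^{-3})Z(a)$ with probability at least $m^{-3}/2$. Both properties thus hold for some realization. For it, every regular sequence satisfies

$$q'(x^n)\ge(1-3m^{-3})\frac{Z(h)}{Z(a)}P(x^n). \tag{13}$$

For the other sequences, let $q''$ be the Bayes mixture with prior $\mathrm{Dir}(1/4,\ldots,1/4)$. For $k\ge1$,

$$\prod_{i<k}(1+4i)\ge(5/4)^{k-1}b_k\ge(5/4)^{k-1}h_k.$$

Moreover, $\prod_{t<n}(m+4t)\le e^{4\lambda}m^n\le e^{4\lambda}Z(h)$. Consequently, when $J>J_0$,

$$q''(x^n)\ge(5/4)^Je^{-4\lambda}P(x^n)\ge m^3P(x^n). \tag{14}$$

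The mixture $q=(1-m^{-3})q'+m^{-3}q''$ has $K$ components. By (12), (13) and (14), its excess is at most $(F(V)+o(1))\varepsilon$. ■

Combining the two directions gives the trade-off.

**Theorem 6** *If $n/m\to0$, $\log m=o(n)$ and $(\log K)/n\to R\in[0,\infty)$, then*

$$\Delta_K=(\gamma(R)+o(1))\frac{n^3}{6m^2}.$$

*In particular, the 1/3-mixture has excess $(1+o(1))\,n^3/(6m^2)$.*

**Proof** Suppose that $\liminf\Delta_K/\varepsilon=g<\gamma(R)$. Pass to a subsequence that attains this limit and lies entirely in the dense or the sparse case. Choose mixtures with $\Delta(q)\le(g+o(1))\varepsilon$. Lemma 4 gives $\gamma(R)\le g$, a contradiction.

For the upper bound, (5) suffices if $\gamma(R)=1$. Otherwise, Lemmas 2 and 5 give $\limsup\Delta_K/\varepsilon\le g$ for every $g\in(\gamma(R),1]$. The last statement follows from (5) and the lower bound with $K=1$. ■

## 3. Properties of the trade-off

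We first give bounds that hold at finite sample sizes, and then estimate the function $\gamma$.

### 3.1. Finite-sample bounds

The following theorem applies throughout the range $m>\frac52n+\frac4{n-2}+\frac32$ of Jääsaari et al. (2018). Their proof compares two extreme sequences in $G$. To handle mixtures, we instead draw a random sequence from $G$ with a suitable mean number of repeats.

**Theorem 7** *Let $n\ge2$ and $m\ge(5n+3)/2$.*

*(a) If $q$ mixes symmetric Dirichlet priors according to any hyperprior, then $\Delta(q)\ge\Delta(p)$.*

*(b) For every $K$, we have $\Delta_K\ge\Delta(p)-\log K$.*

**Proof** Put $r_t=4t/(m+3t)$ and $\mu=\sum_{t=0}^{n-1}r_t$. Concavity in $t$ gives

$$\mu\le\frac{2n(n-1)}{m+3(n-1)/2}\le\frac{n-1}2\le\lfloor n/2\rfloor.$$

Let $D$ have mean $\mu$ and take values in $\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$. Given $D$, let $X$ be uniform on the sequences in $G$ with $D$ repeats. By (2), every $q$ satisfies

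$$\Delta(q)\ge\Delta(p)-\log\min_{x^n\in G}\frac{q(x^n)}{p(x^n)}. \tag{15}$$

Let $\bar p_\beta$ be the symmetric mixture with hyperparameter $1/\beta$, and put $y=(1+\beta)/4$. By (1),

$$\frac{\bar p_\beta(X)}{p(X)}=\frac{y^D}{\prod_{t<n}(1-r_t+r_ty)}=\frac{y^D}{\mathbb Ey^S},$$

where $S$ is a sum of independent indicators with probabilities $r_t$. The piecewise linear interpolation of $k\mapsto y^k$ is convex, and its value at $\mu=\mathbb ES$ is $\mathbb Ey^D$. Jensen's inequality therefore gives

$$\mathbb E\frac{\bar p_\beta(X)}{p(X)}\le1. \tag{16}$$

Averaging over the hyperprior and using (15) proves (a).

For (b), take any component $p_\alpha$, with parameters $u_j$ and $\beta$, and condition on the partition of the positions of $X$. The symbols assigned to the blocks are sampled without replacement. The corresponding values $u_j$ are thus negatively associated, so the expectation of a product of nonnegative increasing functions of them is at most the product of the expectations (Joag-Dev and Proschan, 1983).

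The functions $\sqrt u$ and $\sqrt{u(u+\beta)}$ are increasing and concave, and the $u_j$ have average one. By (1) and Jensen's inequality, the conditional mean of $\sqrt{p_\alpha(X)}$ is therefore at most $\sqrt{\bar p_\beta(X)}$. Together with (16) and the Cauchy–Schwarz inequality, this gives $\mathbb E\sqrt{p_\alpha(X)/p(X)}\le1$. Consequently

$$\mathbb E\sqrt{\frac{q(X)}{p(X)}}\le\sum_i\sqrt{\pi_i}\le\sqrt K.$$

The minimum in (15) is then at most $K$. ■

Part (b) fills in the range where $m$ is proportional to $n$.

**Corollary 8** *If $m\ge(5n+3)/2$, $n\to\infty$ and $\log(Km)=o(n)$, then $\Delta_K/\Delta(p)\to1$.*

**Proof** By passing to subsequences, we may assume that $n/m$ converges. If its limit is zero, apply Theorem 6 with $R=0$. If the limit is positive, Theorem 7(b) reduces the claim to showing that $\Delta(p)\ge cn$.

Write $Z^{(t)}$ for $Z(h)$ at sample size $t$. Since $h_{k+1}\le e(k+1)h_k$, we have $Z^{(t+1)}\le e(m+t)Z^{(t)}$. Let $M_3$ be the number of symbols that occur exactly three times. Choosing three positions, the rest of the sequence, and an unused symbol gives

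$$\mathbb E_PM_3\ge27\binom n3(m-n)\frac{Z^{(n-3)}}{Z^{(n)}}\ge\frac{27\binom n3(m-n)}{e^3(m+n)^3}\ge cn.$$

By (2) and Jensen's inequality,

$$\Delta(p)=\log\mathbb E_P\prod_j\frac{b_{n_j}}{h_{n_j}}\ge\log(28/27)\,\mathbb E_PM_3,$$

as required. ■

### 3.2. Numerical values

Let $R^*=\inf\{R:\gamma(R)=0\}$ be the rate at which the leading term disappears.

**Theorem 9** *For $0\le R\le1/6$,*

$$1-\frac{18R}{3-2R}\le\gamma(R)\le1-6R.$$

*Moreover,*

$$0.15\le R^*\le\frac1{\sqrt{13}}\log\frac{7+\sqrt{13}}6<0.158.$$

**Proof** Let $U$ be admissible with $I(U)\le R$, and put $\Gamma=1-F(U)=3v+v^2-\tau$. For the lower bound we may assume that $\Gamma>0$, so that $v>0$. We use the inequality

$$u\log u-u+1\ge\frac{3(u-1)^2}{2(u+2)},\qquad u\ge0,$$

from the standard proof of Pinsker's inequality (Kemperman, 1969). By the Cauchy–Schwarz inequality,

$$v^2\le\mathbb E\frac{(U-1)^2}{U+2}\cdot\mathbb E(U-1)^2(U+2)\le\frac{2R}3(3v+\tau)=\frac{2R}3(v^2+6v-\Gamma).$$

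Since $6v-\Gamma\le9v^2/\Gamma$, we get $3\Gamma\le2R(\Gamma+9)$. This proves the lower bound on $\gamma$, which is positive for $R<0.15$.

For the upper bound, let $U=1\pm\sqrt v$ with equal probabilities. Then

$$I(U)=\sum_{k\ge1}\frac{v^k}{2k(2k-1)}.$$

Choose $v\le2R\le1/3$ so that $I(U)=R$. We have

$$6R\le3v+\frac{v^2}{2(1-v)}\le3v+v^2=1-F(U),$$

and hence $\gamma(R)\le1-6R$.

Finally, let $U$ have mean one and values $(7\pm\sqrt{13})/6$. Then $v=1/3$ and $\tau=1/9$, so $F(U)=0$. The two values are reciprocals, and their contributions to the mean are $1/2\pm1/(2\sqrt{13})$. Thus $I(U)=13^{-1/2}\log((7+\sqrt{13})/6)$. ■

Table 1 evaluates these bounds.

| Number of components | Lower bound | Upper bound |
|---|---|---|
| $e^{o(n)}$ | 1 | 1 |
| $1.01^n$ | 0.939 | 0.941 |
| $1.05^n$ | 0.697 | 0.708 |
| $1.10^n$ | 0.389 | 0.429 |
| $1.15^n$ | 0.075 | 0.162 |
| $1.16^n$ | 0.011 | 0.110 |
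| $1.172^n$ | 0 | 0 |

Table 1: Bounds, rounded outwards, on the limiting fraction of the excess of the 1/3-mixture that remains, when $n=o(m)$ and $\log m=o(n)$.

## 4. Discussion

The prior $\mathrm{Dir}(1/3,\ldots,1/3)$ was found by optimizing a single hyperparameter, but it is optimal in much larger classes. For $m\ge(5n+3)/2$, it is exactly minimax among all hyperprior mixtures of symmetric Dirichlet priors. If also $\log m=o(n)$, no mixture of subexponentially many Dirichlet priors reduces its excess by a fixed fraction. The obstruction is the weight 28 that it gives to a triple occurrence. Lowering this weight requires components that favor some symbols over others, and exponentially many of them are then needed to cover all choices of the symbols that occur.

The bounds count components and do not bound running time. A structured mixture with exponentially many components can sometimes be summed efficiently, as for the sub-alphabet priors of Friedman and Singer (1999). Our construction is random and uses the sample size. Above the rate $R^*$ it gives excess $o(n^3/m^2)$, which need not tend to zero.

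Three questions remain open here. The first is the exact trade-off when $m$ is proportional to $n$, where counts of every size contribute. The second is the number of components needed for vanishing excess when $n$ is much larger than $m^{2/3}$. The third is the regime in which $\log m$ is comparable to $n$ or larger, which Theorem 6 does not cover.

## References

A. R. Barron, T. Roos, and K. Watanabe. Bayesian properties of normalized maximum likelihood and its fast computation. In *IEEE International Symposium on Information Theory*, pages 1667–1671, 2014.

M. Bondaschi and M. Gastpar. Alpha-NML universal predictors. arXiv:2202.12737, 2022.

S. R. Dalal and W. J. Hall. Approximating priors by mixtures of natural conjugate priors. *Journal of the Royal Statistical Society, Series B*, 45(2):278–286, 1983.

N. Friedman and Y. Singer. Efficient Bayesian parameter estimation in large discrete domains. In *Advances in Neural Information Processing Systems 11*, 1999.

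T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 39(3):752–772, 1993.

L. Holst. On birthday, collectors', occupancy and other classical urn problems. *International Statistical Review*, 54(1):15–27, 1986.

E. Jääsaari, J. Leppä-aho, T. Silander, and T. Roos. Minimax optimal Bayes mixtures for memoryless sources over large alphabets. In *Proceedings of Algorithmic Learning Theory*, 2018.

K. Joag-Dev and F. Proschan. Negative association of random variables, with applications. *The Annals of Statistics*, 11(1):286–295, 1983.

S. Karlin and W. J. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

J. H. B. Kemperman. On the optimum rate of transmitting information. *The Annals of Mathematical Statistics*, 40(6):2156–2177, 1969.

R. Krichevsky and V. Trofimov. The performance of universal encoding. *IEEE Transactions on Information Theory*, 27(2):199–207, 1981.

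I. Nemenman, F. Shafee, and W. Bialek. Entropy and inference, revisited. In *Advances in Neural Information Processing Systems 14*, 2002.

Y. M. Shtarkov. Universal sequential coding of single messages. *Problemy Peredachi Informatsii*, 23(3):3–17, 1987.

K. Sjölander, K. Karplus, M. Brown, R. Hughey, A. Krogh, I. S. Mian, and D. Haussler. Dirichlet mixtures: a method for improved detection of weak but significant protein sequence homology. *Computer Applications in the Biosciences*, 12(4):327–345, 1996.

W. Szpankowski and M. J. Weinberger. Minimax pointwise redundancy for memoryless models over large alphabets. *IEEE Transactions on Information Theory*, 58(7):4094–4104, 2012.

K. Watanabe and T. Roos. Achievability of asymptotic minimax regret by horizon-dependent and horizon-independent strategies. *Journal of Machine Learning Research*, 16:2357–2375, 2015.

A. D. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21(2):163–179, 1975.

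Q. Xie and A. R. Barron. Asymptotic minimax regret for data compression, gambling, and prediction. *IEEE Transactions on Information Theory*, 46(2):431–445, 2000.

X. Yang and A. R. Barron. Minimax compression and large alphabet approximation through Poissonization and tilting. *IEEE Transactions on Information Theory*, 63(5):2866–2884, 2017.
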